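# The Curse of Multiagents Returns under Misspecification: Tight Error Amplification in Independent Linear Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

With independent linear function approximation, coarse correlated equilibria (CCE) of an $m$-player Markov game can be learned from a number of episodes polynomial in $m$ and in each player's feature dimension $d$. We determine how much approximation error this guarantee can tolerate. Suppose that, whenever the players act independently, each player's least-squares regression has root-mean-square residual at most $\nu$. We prove that for every $c<1/2$, no sample-efficient algorithm can guarantee equilibrium gap $\epsilon+d^{cm}\nu$. We also show that policy replay attains gap $\epsilon+(d+1)^{m/2}\nu$, up to a polynomial factor on $\nu$. The familiar single-agent amplification factor $\sqrt d$ therefore becomes the square root of the *joint* dimension $d^m$. Even with two actions and three features, an error $\nu=e^{-\Omega(m)}$ can force a number of episodes linear in the number of states. The lower bounds apply to centralized learners and to non-Markov CCE. In Markov potential games, the exponential factor disappears.

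## 1 Introduction

Multi-agent reinforcement learning (MARL) must cope with two large spaces: the states and the joint actions. The second grows exponentially with the number of players, which is known as the curse of multiagents. Cui, Zhang and Du (2023) and Wang et al. (2023) showed that both obstacles can be overcome together. In their models, each player fits its own marginal action values using $d$ features of the state and its own action. Equilibria can then be learned with polynomially many samples.

Features are rarely exact, so it matters how this guarantee degrades. Cui et al. prove that their algorithm returns an $(\epsilon+4\nu_{\mathrm{tr}})$-approximate CCE, where $\nu_{\mathrm{tr}}$ is a *transfer error*. For $\nu_{\mathrm{tr}}$ to be small, a regression fitted under any joint policy must also predict well under any other joint policy.

The intuition behind their model asks for less: once the opponents fix independent policies, each player should face a nearly linear problem. This suggests measuring the residual of the regression itself under independent play, and raises the following question:

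> *If every player's features fit well whenever the players act independently, can an approximate equilibrium still be learned without the curse of multiagents?*

We show that in general the fit must be exponentially accurate in $m$, and we identify the exponent.

### 1.1 Main Contributions and Technical Novelties

**1. Exponential lower bounds on error amplification.** We construct games with regression error $\nu\le d^{-cm}$, for any fixed $c<1/2$, in which learning a CCE of inverse-polynomial accuracy takes superpolynomially many episodes (Theorem 2). A version with $d=3$ has $\nu=e^{-\Omega(m)}$ (Theorem 1). The construction uses two ideas.

- **States that independent players cannot spread over.** The states form a binary tree, and reaching a node requires nearly all players to agree on it. Independent play therefore concentrates on a few nodes, where a small feature map can interpolate any function.
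- **Incentives that force a full traversal.** The right child of each node is locked by a secret joint action. Information about it first appears at the last leaf of the left subtree. Every approximate CCE reaches the last leaf of the whole tree, so the learner must visit all leaves in order.

**2. A matching upper bound.** Using Helly's theorem, we show that error $\nu$ under independent play yields one parameter whose error is at most $(d+1)^{m/2}\nu$ under all joint policies. Policy replay tolerates this error (Theorem 3).

**3. No exponential amplification in potential games.** Under the same assumption, Nash equilibria of Markov potential games can be learned with amplification $\widetilde O(Hd)$, where $H$ is the horizon (Corollary 2).

| Result | Error measure | Amplification |
|---|---|---|
| Du et al. (2020); Lattimore et al. (2020), $m=1$ | uniform error | $\widetilde\Omega(\sqrt d)$ |
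| Cui et al. (2023) | transfer error | at most $4$ |
| **Theorem 1** ($d=3$) | regression error | at least $e^{\Omega(m)}$ |
| **Theorem 2** | regression error | at least $d^{cm}$, for any $c<1/2$ |
| **Theorem 3** | regression error | $\widetilde O(mH\sqrt d)\,(d+1)^{m/2}$ |
| **Corollary 2** (potential games) | regression error | $\widetilde O(Hd)$ |

*Table 1: The factor multiplying the misspecification error for algorithms with polynomial sample complexity.*

### 1.2 Related Work

**Independent function approximation.** V-learning breaks the curse of multiagents in tabular games (Jin et al., 2021; Song et al., 2021), and Daskalakis et al. (2023) obtain Markov equilibria. For independent linear features, the first rates of Cui et al. (2023) and Wang et al. (2023) were refined by Dai et al. (2024), and by Fan et al. (2024) under local access. Gai and Shi (2026) study a distributionally robust version. Our closest predecessor is the misspecification guarantee of Cui et al. We know of no earlier lower bound on amplification that grows with the number of players.

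**Misspecification for a single agent.** Du et al. (2020) and Lattimore et al. (2020) show that sample-efficient learners must amplify a uniform error by roughly $\sqrt d$. We borrow their use of nearly orthogonal features, in the form of restricted isometries. The exponent $m$ comes from a different source, the independence of the players.

**Lower bounds for equilibria.** Query lower bounds exponential in $m$ are known for Nash equilibria (Babichenko, 2016), exact correlated equilibria (Hart and Nisan, 2018), and CCE that mix few product policies (Foster, Golowich and Kakade, 2023). Our bounds concern approximate CCE with no sparsity restriction. Foster, Foster, Golowich and Rakhlin (2023) compare multi-agent and single-agent complexity for realizable model classes.

Two of our proof devices are classical. Revealing secrets one at a time goes back at least to Nemirovski (1994). Summing the gains from deviations toward one fixed profile is the argument behind smooth games (Roughgarden, 2015).

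**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|x\|_M^2=x^\top Mx$. Projection onto an interval $I$ is $\mathrm{proj}_I$. The symbols $\widetilde O$ and $\widetilde\Omega$ hide logarithmic factors.

## 2 Preliminaries

A Markov game has $m$ players, a finite state space $\mathcal S$ of size $S$, a horizon $H$ and a fixed initial state $s_1$. Each action set $\mathcal A_i$ has size at most $A$, where $A\ge2$. At step $h$, the state $s_h$ and joint action $\mathbf a_h$ determine the distribution of the rewards $r_{h,i}\in[0,1]$ and of $s_{h+1}$. The learner controls all players and observes all states and rewards.

**Policy.** A *pure policy* $\sigma_i$ assigns an action to each step and state. A *joint policy* $\pi$ is a distribution over profiles $\sigma=(\sigma_1,\dots,\sigma_m)$, sampled before the episode.

We call $\pi$ *independent* if $\sigma_1,\dots,\sigma_m$ are independent. We call it *Markov* if the joint actions at different step-state pairs are independent. A *Markov product policy* has both properties. The expected total reward of player $i$ is $V_i^\pi$.

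**Definition 1 (CCE).** A joint policy $\pi$ is an $\epsilon$-CCE if, for every player $i$ and pure policy $\sigma_i'$,
$$\mathbb E_{\sigma\sim\pi}\big[V_i^{\sigma_i',\sigma_{-i}}-V_i^{\sigma}\big]\le\epsilon .$$

For Markov policies this is the usual Markov CCE, and for Markov product policies it is the Markov Nash equilibrium. Allowing history-dependent deviations would only make the learner's task harder.

In our hard games, every non-absorbing state determines the earlier states. The lower bounds therefore also cover policies that depend on past states and a shared seed, such as the output of V-learning. We do not consider output policies that react to other players' past actions.

## 3 Misspecification under Independent Play

Player $i$ knows a feature map $\phi_i:\mathcal S\times\mathcal A_i\to\mathbb R^d$ with $\|\phi_i\|\le1$. Set $W=H\sqrt d$. For a Markov product policy $\pi$ and a function $V:\mathcal S\to[0,H-h]$, let
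$$Q_{h,i}^{\pi_{-i},V}(s,a_i)=\mathbb E\big[r_{h,i}+V(s_{h+1})\mid s_h=s,\ a_{h,i}=a_i,\ \mathbf a_{h,-i}\sim\pi_{h,-i}(\cdot\mid s)\big].$$

**Definition 2 (Regression error).** A game has regression error at most $\nu$ if, for all such $i,h,\pi,V$ and every independent policy $\bar\pi$,
$$\min_{\|\theta\|\le W}\ \mathbb E_{\bar\pi}\Big[\big(\langle\phi_i(s_h,a_{h,i}),\theta\rangle-Q_{h,i}^{\pi_{-i},V}(s_h,a_{h,i})\big)^2\Big]\le\nu^2. \tag{1}$$

This least-squares problem is the one in Definition 4 of Cui et al. (2023). They assume that its minimizer transfers between arbitrary joint policies. We bound its minimum value, and only for independent rollouts. Their guarantee is consistent with our lower bounds because a small value in (1) does not imply a small transfer error.

A uniform approximation error of $\nu$ implies (1). Our lower bounds satisfy (1) for every Markov product policy $\pi$. Our upper bound needs it only for the policies $\pi$ that the algorithm evaluates, the set that Cui et al. call $\Pi^{\mathrm{estimate}}$.

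**Definition 3 (Amplification).** An algorithm is *sample-efficient* if, given $\epsilon$ and $\nu$, it uses $\mathrm{poly}(m,d,H,A,1/\epsilon)$ episodes. It has *amplification* $\Gamma$ if, on every game with regression error at most $\nu$, it returns an $(\epsilon+\Gamma\nu)$-CCE with probability at least $1/2$.

## 4 Lower Bounds for Misspecified Linear Markov Games

### 4.1 Hard Instance

Fix integers $L\ge3$ and $n\ge17L$, an even integer $q$, and a threshold $b>0$. Set
$$m=nL,\qquad H=L+1,\qquad \gamma=\frac1{16L}.$$
Split the players into teams $I_1,\dots,I_L$ of size $n$. Every player has action set $[q]$. The *sign* of an action is $\chi(a)=(-1)^a$.

**States and keys.** The states are the binary strings of length at most $L$, together with an absorbing sink $\bot$. Thus $S=2^{L+1}$. Play starts at the empty string, and a string of length $h-1$ can occur only at step $h$. Each string $v$ of length less than $L$ has a secret *key* $\kappa_v\in[q]^m$.

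**Transitions and rewards.** Consider a node $v$ at step $h\le L$, and define
$$p_h(\mathbf a)=1-\gamma+\frac\gamma n\sum_{i\in I_h}\chi(a_i)\in[1-2\gamma,1].$$
Joint actions at $v$ have three types.

1. The action $\mathbf a$ is **far** if
$$|\{i\in[m]:a_i=\kappa_{v,i}\}|\le b\quad\text{and}\quad|\{i\in I_h:\chi(a_i)=\chi(\kappa_{v,i})\}|\le 3n/4.$$
The next state is $v0$ with probability $p_h(\mathbf a)$, and $\bot$ otherwise.
2. It is **exact** if $\mathbf a=\kappa_v$. The next state is $v1$.
3. Otherwise it is **near**. The next state is $\bot$. Player $i$ receives $1$ if $a_i=\kappa_{v,i}$, and $-1$ otherwise.

Every leaf other than $1^L$ can be written uniquely as $v01^j$ with $j\ge0$. At this leaf, each player $i\in I_{|v|+1}$ receives $\chi(\kappa_{v,i})/2$. All remaining rewards are zero.

Finally, we replace each reward $r$ by $(1+r)/2$, at every step and state including the sink. This puts rewards in $[0,1]$ and halves all value differences. We call the resulting family of games, indexed by the keys, $\mathcal G(L,n,q,b)$.

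### 4.2 Guarantees

Let $\epsilon_L=1/(512mL)$. Call a family *$L$-hard* if, for every algorithm using at most $2^L-2$ episodes, the family contains a game on which the algorithm returns an $\epsilon_L$-CCE with probability less than $1/4$.

**Theorem 1.** For every $L\ge3$ there is an $L$-hard family with $m=17L^2$, $H=L+1$, $A=2$ and $d=3$, in which every game has regression error at most $2He^{-m/100}$.

Here the learner needs about $S/2$ episodes, while $m$, $H$ and $1/\epsilon_L$ are polylogarithmic in $S$. Up to polylogarithmic factors, the features give no advantage over tabular V-learning.

**Theorem 2.** Fix $\alpha\in(0,1/4)$. For every $L\ge3$ there is an $L$-hard family with
$$m=L\lceil17L/\alpha\rceil,\qquad H=L+1,\qquad A=O(L/\alpha),\qquad L\le d\le(L/\alpha)^{O(1/\alpha)},$$
in which every game has regression error at most $d^{-(1/2-2\alpha)m}$.

In both theorems, the features do not depend on the keys. Moreover, the parameter in (1) can be chosen without knowing player $i$'s own rollout policy. The proofs are in Appendix A.

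## 5 Algorithm and Analysis for the Matching Upper Bound

### 5.1 From Independent to Correlated Play

Policy replay collects data using correlated policies, which (1) does not cover. The next proposition bounds the cost of this mismatch.

**Proposition 1.** Suppose the regression error is at most $\nu$, and let $\bar\nu=(d+1)^{m/2}\nu$. For all $i,h,\pi,V$ there is $\theta^*$ with $\|\theta^*\|\le W$ such that the residual $e=\langle\phi_i,\theta^*\rangle-Q_{h,i}^{\pi_{-i},V}$ satisfies
$$\mathbb E_{\tilde\pi}\big[e(s_h,a_{h,i})^2\big]\le\bar\nu^2\qquad\text{for every joint policy }\tilde\pi .$$

### 5.2 Algorithm

Our algorithm is a minor variant of the communication-free PReFI algorithm of Cui et al. (2023), with a final selection step added. We do not optimize its polynomial factors. For a sufficiently large universal constant $c_1$, set
$$\iota=c_1\log\frac{mHdA(1+1/\epsilon)}{\delta},\qquad K=\Big\lceil\Big(\frac{260mH^2d\iota}{\epsilon}\Big)^2\Big\rceil,\qquad T=\Big\lceil\frac{100H^4\log A}{\epsilon^2}\Big\rceil,$$
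$$\lambda=2\iota,\qquad \beta=6W\sqrt\iota,\qquad \eta=\frac1H\sqrt{\frac{8\log A}{T}}.$$

**Algorithm 1 (Policy replay).** For $k=1,\dots,K$, set $\overline V^k_{H+1,i}=0$ and perform the following steps.

1. For $h=H,\dots,1$:
   - For $t=1,\dots,T$:
     - For every $i$, set $\pi^{k,t}_{h,i}(a\mid s)\propto\exp\big(\eta\sum_{t'<t}\overline Q^{k,t'}_{h,i}(s,a)\big)$.
     - For every $i$ and $l<k$, run a fresh episode following $\pi^l$ before step $h$. At step $h$, player $i$ uses its marginal of $\pi^l_h$, and the others independently use $\pi^{k,t}_{h,-i}$. Record $x_l=\phi_i(s_h,a_{h,i})$ and $y_l=r_{h,i}+\overline V^k_{h+1,i}(s_{h+1})$.
     - From player $i$'s data, form $\Sigma=\lambda I+\sum_lx_lx_l^\top$ and $\hat\theta=\Sigma^{-1}\sum_lx_ly_l$. Set $\overline Q^{k,t}_{h,i}=\mathrm{proj}_{[0,H+1-h]}\big(\langle\phi_i,\hat\theta\rangle+\beta\|\phi_i\|_{\Sigma^{-1}}\big)$.
   - Set $\overline V^k_{h,i}(s)=\max_a\frac1T\sum_t\overline Q^{k,t}_{h,i}(s,a)$ and $\pi_h^k=\frac1T\sum_t\prod_i\pi^{k,t}_{h,i}$.
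2. Run the Markov policy $\pi^k$ for $\lceil50H^2\iota/\epsilon^2\rceil$ episodes. Let $\widehat V_i^k$ be the average return of player $i$.

Output the policy $\pi^k$ that minimizes $\max_i\big(\overline V^k_{1,i}(s_1)-\widehat V_i^k\big)$.

### 5.3 Guarantees

**Theorem 3.** Let $\epsilon\in(0,H]$ and $\delta\in(0,1)$. Suppose the regression error is at most $\nu$, where
$$(d+1)^{m/2}\,\nu\le\frac{\epsilon}{400\,mH\sqrt d\,\iota}.$$
Then Algorithm 1 returns a Markov $\epsilon$-CCE with probability at least $1-\delta$. It uses $\widetilde O(m^5H^{13}d^4\epsilon^{-6})$ episodes.

Theorems 2 and 3 together determine the optimal exponent.

**Corollary 1.** Some sample-efficient algorithm has amplification $\widetilde O(mH\sqrt d)(d+1)^{m/2}$. For every constant $c<1/2$, no sample-efficient algorithm has amplification $d^{cm}\,\mathrm{poly}(m,d,H,A,1/\epsilon)$.

In a *Markov potential game*, a single function of the Markov product policy changes, under any unilateral deviation, by exactly the deviator's gain. These games can be solved without correlated play.

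**Corollary 2.** In a Markov potential game with regression error $\nu\le\epsilon/\widetilde O(Hd)$, an $\epsilon$-approximate Markov Nash equilibrium can be learned with probability $1-\delta$ from $\mathrm{poly}(m,d,H,1/\epsilon,\log(A/\delta))$ episodes.

The proofs are in Appendix B.

## 6 Conclusion

Independent linear features remove the joint dimension $d^m$ from the sample complexity. When misspecification is measured under independent play, its square root reappears in the approximation error, and no sample-efficient algorithm avoids this. Three questions remain open.

1. **Larger sample budgets.** Our lower bounds are $2^{\Omega(\sqrt m)}$ episodes. What amplification is possible with $2^{O(m)}$ episodes?
2. **Markov rollouts.** The lower bounds remain valid if (1) is assumed only for Markov product rollouts. Proposition 1 uses private mixtures of policies, so the exponent could be larger under that weaker assumption.
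3. **Other classes of games.** Which classes, besides potential games, admit polynomial amplification?

## A Proofs for Section 4

The *route* of a pure profile $\sigma$ starts at the root. It moves from $v$ to $v0$ if $\sigma(v)$ is far, and to $v1$ if $\sigma(v)$ is exact. It ends at a leaf or at a node where the action is near. An episode under $\sigma$ follows this route unless it falls into the sink.

### A.1 Every Approximate CCE Reaches the Last Leaf

Let $\sigma_i^*$ be the pure policy that plays $\kappa_{v,i}$ at every internal node $v$.

**Lemma 1.** For every pure profile $\sigma$,
$$\sum_{i=1}^m\big(V_i^{\sigma_i^*,\sigma_{-i}}-V_i^\sigma\big)\ge\frac1{256L}\,\mathbf 1\{\text{the route of }\sigma\text{ does not end at }1^L\}.$$

*Proof.* We use the rewards before rescaling and prove the bound with constant $1/(128L)$.

Let $\rho$ be the product of $p_h(\sigma(v))$ over the far nodes of the route. Then $\rho\ge1-2\gamma L=7/8$. If $u_i$ is player $i$'s reward at the end of the route, then $V_i^\sigma=\rho u_i$.

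Let $\rho_i$ be the same product with player $i$'s action at each $v$ replaced by $\kappa_{v,i}$. Only the factor at the step of $i$'s team can change. Hence $|\rho_i-\rho|\le2\gamma/n$.

Define $u_i'=\max\{u_i,-1/2\}$. We claim that
$$V_i^{\sigma_i^*,\sigma_{-i}}\ge\rho_iu_i'. \tag{2}$$
The deviation increases each of the two counts in the definition of "far" by zero or one. An exact action therefore stays exact, and a near action becomes near or exact. A far action becomes far or near, because $3n/4+1<n$.

Suppose some far action on the route becomes near. The first such node is reached with probability at least $\rho_i$, and it pays player $i$ reward $1$. This gives (2).

Otherwise, the end of the original route is reached with probability $\rho_i$. If this is a leaf, or if player $i$ already played its key there, the reward is still $u_i=u_i'$. In the remaining case $u_i'=-1/2$. An episode pays each player at most one nonzero reward, and a player who always uses its key never receives $-1$. So (2) holds in this case too.

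We now sum (2) over the players.

*The route ends at a near node.* At least one player has $u_i=-1$, so the total gain is at least
$$\rho\sum_i(u_i'-u_i)-\sum_i|\rho_i-\rho|\ge\frac\rho2-2\gamma L>\frac14 .$$

*The route ends at a leaf $v01^j$.* Put $h=|v|+1$ and $\mathbf a=\sigma(v)$, which is far. Players outside $I_h$ have $u_i=u_i'=0$, so their gains are nonnegative. A player $i\in I_h$ gains at least
$$(\rho_i-\rho)\frac{\chi(\kappa_{v,i})}2=\frac{\rho}{p_h(\mathbf a)}\cdot\frac\gamma n\cdot\mathbf 1\{\chi(a_i)\ne\chi(\kappa_{v,i})\}.$$
At least $n/4$ of these signs disagree. The total gain is thus at least $\rho\gamma/4\ge1/(128L)$.

*The route ends at $1^L$.* Every action on the route is exact, and all gains are zero. ∎

**Lemma 2.** An episode played under an $\epsilon_L$-CCE reaches $1^L$ with probability at least $1/2$.

*Proof.* Average Lemma 1 over $\sigma\sim\pi$. The route fails to end at $1^L$ with probability at most $256Lm\epsilon_L=1/2$. A route that ends at $1^L$ is followed with probability one. ∎

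### A.2 The Leaves Must Be Visited in Order

**Lemma 3.** If $\Pr[\mathrm{Bin}(m,1/q)>b]\le8^{-L}$, then $\mathcal G(L,n,q,b)$ is $L$-hard for any features that do not depend on the keys.

*Proof.* Draw the keys independently and uniformly. By Hoeffding's inequality for the signs, any fixed joint action fails to be far with probability at most
$$\zeta:=8^{-L}+e^{-n/8}\le2\cdot8^{-L}.$$
Take an algorithm that uses at most $2^L-2$ episodes, and append one episode played under its output.

Call $\kappa_v$ *released* once the leaf $v01^{L-|v|-1}$ has been visited. Consider an auxiliary environment that treats every action at $v$ as far until $\kappa_v$ is released, and otherwise agrees with the real game.

The response to a far action involves no key. The rewards at a leaf involve only the key that this leaf releases. In the auxiliary environment, each unreleased key is therefore uniform conditionally on the transcript and the algorithm's randomness.

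Couple the two environments using the same keys and randomness. They agree until an action that is not far is played at a node with an unreleased key. A union bound in the auxiliary environment shows that this happens with probability at most $2^LL\zeta$.

Now read the leaves as binary integers. Every nonzero leaf has the form $x=v10^j$, and then $x-1=v01^j$. Reaching $x$ requires the move from $v$ to $v1$. In the auxiliary environment, this move requires an earlier visit to $x-1$. Reaching $1^L$ there takes at least $2^L$ episodes, which is more than the extended algorithm uses.

In the real game, $1^L$ is thus reached with probability at most $2^LL\zeta$. By Lemma 2, the output is an $\epsilon_L$-CCE with probability at most
$$2^{L+1}L\zeta\le4L\cdot4^{-L}<1/4.$$
This bound holds on average over the keys, and hence for some choice of them. ∎

### A.3 Concentration of Independent Play

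Fix a player $i$, a step $h$ and independent policies for the other players. For each node $x$ of length $h-1$, define
$$E_x=\{\sigma_{-i}:\text{ for some }\sigma_i,\text{ the route of }(\sigma_i,\sigma_{-i})\text{ contains }x\}.$$
Whatever player $i$ does, $s_h=x$ implies $\sigma_{-i}\in E_x$.

**Lemma 4.** If $b=3m/4$, there is a node $x^*$ with $\sum_{x\ne x^*}\Pr[E_x]\le2e^{-m/50}$.

*Proof.* Take $\sigma_{-i}\in E_x$ and $\sigma_{-i}'\in E_y$ with $x\ne y$. At the longest common prefix of $x$ and $y$, one of these profiles extends to an exact action and the other to a far action. They therefore differ in the policies of at least $m-1-b\ge m/5$ players. In particular, the sets $E_x$ are disjoint.

Write $w_x=\Pr[E_x]$ and $w=\sum_xw_x$, and let $x^*$ maximize $w_x$. By Lemma 9, every set $X$ of nodes satisfies
$$\Big(\sum_{x\in X}w_x\Big)\Big(\sum_{y\notin X}w_y\Big)\le e^{-m/25}.$$
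Averaging over a uniformly random $X$ gives
$$4e^{-m/25}\ge\sum_xw_x(w-w_x)\ge(w-w_{x^*})^2.\qquad∎$$

**Lemma 5.** Let $b=\alpha n$ with $\alpha\in(0,1/4)$. For every integer $J\ge1$ there is a set $X$ of at most $J$ nodes with
$$\sum_{x\notin X}\Pr[E_x]\le2^mJ^{2-(1-\alpha)m}.$$

*Proof.* Associate with each pure policy $\sigma_j$ a *private path* of length $h-1$. Start at the root, and at each node $v$ append $1$ if $\sigma_j(v)=\kappa_{v,j}$ and $0$ otherwise. The opponents' private paths are independent.

Suppose a route contains $x$. At each right turn toward $x$, all players use their keys. At each left turn, at most $b$ do. All but at most $Lb=\alpha m$ players therefore have private path $x$. So $E_x$ requires at least $m'=\lceil(1-\alpha)m\rceil-1$ opponents to have private path $x$.

Let $\mu_j$ be the law of player $j$'s private path, and let $\mu$ be the average of $\mu_j$ over $j\ne i$. A union bound and Maclaurin's inequality give
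$$\Pr[E_x]\le\sum_{\substack{B\subseteq[m]\setminus\{i\}\\|B|=m'}}\ \prod_{j\in B}\mu_j(x)\le\binom{m-1}{m'}\mu(x)^{m'}\le2^m\mu(x)^{m'}.$$
Let $X=\{x:\mu(x)>1/J\}$. Then $|X|\le J$ and $\sum_{x\notin X}\mu(x)^{m'}\le J^{1-m'}$, which proves the lemma. ∎

### A.4 Proofs of the Theorems

*Proof of Theorem 1.* Take $n=17L$, $q=2$ and $b=3m/4$. Since $\Pr[\mathrm{Bin}(m,1/2)>b]\le e^{-m/8}\le8^{-L}$, Lemma 3 gives hardness.

Let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the standard basis of $\mathbb R^3$. Set $\phi_i(s,a)=\mathbf e_a$ for $s\ne\bot$, and $\phi_i(\bot,a)=\mathbf e_3$.

Fix $Q=Q_{h,i}^{\pi_{-i},V}$ and an independent rollout, and take $x^*$ from Lemma 4. The value of $Q$ at the sink does not depend on the action. Set
$$\theta=\big(Q(x^*,1),\,Q(x^*,2),\,Q(\bot,1)\big).$$
Then $\|\theta\|\le H\sqrt3$. The fit is exact at $x^*$ and $\bot$, and its error is at most $H$ elsewhere. The left side of (1) is therefore at most $2H^2e^{-m/50}$. ∎

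*Proof of Theorem 2.* Take $n=\lceil17L/\alpha\rceil$, $q=2\lceil11L/\alpha\rceil$ and $b=\alpha n$. The Chernoff bound gives
$$\Pr[\mathrm{Bin}(m,1/q)>b]\le\Big(\frac{em}{qb}\Big)^b\le8^{-b}\le8^{-L},$$
so Lemma 3 gives hardness.

Let $c_0\ge4$ be a sufficiently large universal integer, and set
$$J=\lceil(c_0qL)^{1/\alpha}\rceil,\qquad D=c_0JL,\qquad d=qD.$$
By Lemma 10 there are unit vectors $z_s\in\mathbb R^D$, one for each state, such that any $J+1$ or fewer have Gram matrix at least $I/2$. Define $\phi_i(s,a)=\mathbf e_a\otimes z_s\in\mathbb R^d$.

Fix $Q=Q_{h,i}^{\pi_{-i},V}$ and an independent rollout, and take $X$ from Lemma 5. Let $Z$ be the matrix with columns $z_s$ for $s\in X\cup\{\bot\}$. Let $y_a$ list the corresponding values $Q(s,a)$.

The vector $\theta_a=Z(Z^\top Z)^{-1}y_a$ satisfies $Z^\top\theta_a=y_a$ and
$$\|\theta_a\|^2\le2(J+1)H^2\le DH^2.$$
Thus $\theta=(\theta_a)_{a\in[q]}$ has norm at most $W$. It fits $Q$ exactly on $X\cup\{\bot\}$, and its error is at most $2W$ elsewhere. The left side of (1) is therefore at most
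$$4H^2d\cdot2^mJ^{2-(1-\alpha)m}.$$

Our choice of $J$ gives $4H^2\le J$, $2\le J^\alpha$ and $d\le J^{1+\alpha}\le J^2$. Since $\alpha m\ge5$, the last display is at most
$$J^{5-(1-2\alpha)m}\le J^{-(1-3\alpha)m}\le d^{-\frac{1-3\alpha}{1+\alpha}m}\le d^{-(1-4\alpha)m}.$$
Taking square roots completes the proof. ∎

## B Proofs for Section 5

*Proof of Proposition 1.* For a pure profile $\sigma$, let $\ell_\sigma(\theta)$ be the expectation in (1) under rollout $\sigma$. Define the compact convex set
$$C_\sigma=\{\theta\in\mathbb R^d:\|\theta\|\le W,\ \ell_\sigma(\theta)\le\bar\nu^2\}.$$

Take any $d+1$ profiles $\sigma^1,\dots,\sigma^{d+1}$. Let each player $j$ privately draw a uniform index $k_j\in[d+1]$ and follow $\sigma_j^{k_j}$. This policy is independent. For each $k$, all players draw $k$ with probability $(d+1)^{-m}$. The minimizer $\theta$ in (1) thus satisfies
$$(d+1)^{-m}\sum_{k=1}^{d+1}\ell_{\sigma^k}(\theta)\le\nu^2,$$
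so it belongs to all $d+1$ sets $C_{\sigma^k}$.

By Helly's theorem, some $\theta^*$ belongs to every $C_\sigma$. Averaging over $\sigma\sim\tilde\pi$ proves the claim. ∎

If (1) also held for correlated rollouts, the players could share one index, and $(d+1)^m$ would become $d+1$. The exponential factor comes only from the restriction to independent play.

### B.1 Concentration

For $c_1$ large enough, $\iota\ge\log(8mHdTK/\delta)$. The hypothesis of Theorem 3 implies
$$K\bar\nu^2\le W^2,\qquad H\bar\nu\le\epsilon/10.$$

For the regression indexed by $(k,h,t,i)$, let $Q^{k,t}_{h,i}$ be the backup of $\overline V^k_{h+1,i}$ against $\pi^{k,t}_{h,-i}$. Let $\theta^*$ be the minimum-norm parameter given by Proposition 1, and let $e^{k,t}_{h,i}$ be its residual. All three are determined before the data for this regression are collected. Define
$$\Sigma^k_{h,i}=\lambda I+\sum_{l<k}\mathbb E_{\pi^l}\big[\phi_i(s_h,a_{h,i})\phi_i(s_h,a_{h,i})^\top\big].$$

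**Lemma 6.** With probability at least $1-\delta$, for all $k,h,t,i$ we have $|\widehat V_i^k-V_i^{\pi^k}|\le\epsilon/10$ and, at every state and action,
$$-|e^{k,t}_{h,i}|\le\overline Q^{k,t}_{h,i}-Q^{k,t}_{h,i}\le|e^{k,t}_{h,i}|+3\beta\|\phi_i\|_{(\Sigma^k_{h,i})^{-1}}. \tag{3}$$

*Proof.* Fix a regression and condition on the past. Its samples are independent, and the $l$-th state-action pair has the same law as under $\pi^l$.

Write $y_l=\langle x_l,\theta^*\rangle-e_l+\xi_l$, where $e_l$ is the residual at that pair. Given the pair, $\xi_l$ has mean zero, and $|\xi_l|\le H$. Also $|e_l|\le2W$ and $\mathbb E e_l^2\le\bar\nu^2$.

Apply the three parts of Lemma 11, the last to the variables $e_l^2/(4W^2)$. With probability at least $1-3d\exp(-\iota)$,
$$\Sigma\succeq\tfrac12\Sigma^k_{h,i},\qquad\Big\|\sum_lx_l\xi_l\Big\|_{\Sigma^{-1}}^2\le3W^2\iota,\qquad\sum_le_l^2\le2K\bar\nu^2+4W^2\iota\le6W^2\iota .$$

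We have
$$\hat\theta-\theta^*=\Sigma^{-1}\Big(\sum_lx_l(\xi_l-e_l)-\lambda\theta^*\Big),\qquad \Big\|\sum_lx_le_l\Big\|_{\Sigma^{-1}}^2\le\sum_le_l^2,$$
where the inequality uses $\Sigma\succeq\sum_lx_lx_l^\top$. Hence
$$\|\hat\theta-\theta^*\|_\Sigma\le(\sqrt3+\sqrt6+\sqrt2)\,W\sqrt\iota\le\beta .$$

Before projection, the estimate therefore lies between $Q+e$ and $Q+e+2\beta\|\phi_i\|_{\Sigma^{-1}}$, with indices omitted. Projection moves it toward $Q$. Since $2\sqrt2\le3$, this proves (3).

By Hoeffding's inequality, each estimate $\widehat V_i^k$ fails with probability at most $2\exp(-\iota)$. A union bound over the $mHTK$ regressions and $mK$ estimates completes the proof. ∎

### B.2 Proofs for Markov CCE

We work on the event of Lemma 6. Proposition 1 holds for all joint policies simultaneously, so it also applies to policies that depend on the data.

**Lemma 7 (Optimism).** For all $k$, $i$ and pure $\sigma_i'$,
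$$\overline V^k_{1,i}(s_1)\ge V_i^{\sigma_i',\pi^k_{-i}}-H\bar\nu.$$

*Proof.* Let $a$ be the action of $\sigma_i'$ at $(h,s)$. By the definition of $\overline V^k_{h,i}$ and (3),
$$\overline V^k_{h,i}(s)\ge\mathbb E_{\sigma_i',\pi^k_{-i}}\big[r_{h,i}+\overline V^k_{h+1,i}(s_{h+1})\mid s_h=s\big]-\frac1T\sum_t|e^{k,t}_{h,i}(s,a)|.$$
Take expectations under $(\sigma_i',\pi^k_{-i})$ and sum over $h$. Each absolute residual has expectation at most $\bar\nu$. ∎

**Lemma 8.** For some $k\in[K]$, we have $\max_i\big(\overline V^k_{1,i}(s_1)-V_i^{\pi^k}\big)\le3\epsilon/10$.

*Proof.* For payoffs in $[0,H]$, exponential weights with our step size has regret at most $H\sqrt{T\log A}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). At every state,
$$\overline V^k_{h,i}(s)\le\frac1T\sum_t\sum_a\pi^{k,t}_{h,i}(a\mid s)\,\overline Q^{k,t}_{h,i}(s,a)+\frac{\epsilon}{10H}.$$

Apply (3), take expectations under $\pi^k$ and sum over $h$. The residual with index $t$ is averaged under the joint policy that follows $\pi^k$ before step $h$ and $\pi^{k,t}$ at step $h$. Its expected absolute value is at most $\bar\nu$. We obtain
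$$\overline V^k_{1,i}(s_1)-V_i^{\pi^k}\le\frac\epsilon{10}+H\bar\nu+3\beta\sum_h\sqrt{g^k_{h,i}},\qquad g^k_{h,i}:=\mathbb E_{\pi^k}\|\phi_i(s_h,a_{h,i})\|^2_{(\Sigma^k_{h,i})^{-1}} .$$

We have $g^k_{h,i}\le1$ and $\det\Sigma^{k+1}_{h,i}\ge(1+g^k_{h,i})\det\Sigma^k_{h,i}$. It follows that
$$\sum_kg^k_{h,i}\le2d\log(1+K)\le2d\iota.$$
By Cauchy–Schwarz and averaging over $k$, some $k$ satisfies
$$3\beta\sum_{i,h}\sqrt{g^k_{h,i}}\le3\beta mH\sqrt{\frac{2d\iota}K}\le\frac{26mH^2d\iota}{\sqrt K}\le\frac\epsilon{10}.\qquad∎$$

*Proof of Theorem 3.* By Lemma 8 and the accuracy of the estimates $\widehat V_i^k$, the selected index satisfies $\max_i\big(\overline V^k_{1,i}(s_1)-V_i^{\pi^k}\big)\le\epsilon/2$. Lemma 7 then bounds every deviation gain by $\epsilon/2+H\bar\nu\le\epsilon$. The number of episodes is at most $mHTK^2+K\lceil50H^2\iota/\epsilon^2\rceil$. ∎

*Proof of Corollary 1.* For the upper bound, take $\delta=1/2$ and compute $\iota$ at accuracy $\epsilon$. Apply Theorem 3 with accuracy
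$$\epsilon'=\epsilon+400mH\sqrt d\,\iota\,(d+1)^{m/2}\nu.$$
Its hypothesis holds because $\iota$ decreases as the accuracy parameter grows. If $\epsilon'>H$, any policy suffices.

For the lower bound, choose $\alpha\in(0,1/4)$ with $c<1/2-2\alpha$. Run the supposed algorithm on the family of Theorem 2 with $\epsilon=\epsilon_L/2$. The quantities $m,d,H,A,1/\epsilon$ are all polynomial in $L$. For large $L$, the algorithm therefore uses at most $2^L-2$ episodes, and
$$\Gamma\nu\le\mathrm{poly}(L)\,d^{-(1/2-2\alpha-c)m}\le\epsilon_L/2.$$
This contradicts $L$-hardness. ∎

### B.3 Proof for Markov Potential Games

*Proof of Corollary 2.* We use the best-response scheme of Song et al. (2021) and Cui et al. (2023).

Fixing a Markov product policy for the opponents leaves a one-player game. Its regression error is at most $\nu$, because each of its rollouts is an independent policy of the original game. Theorem 3 with one player therefore finds an $\epsilon/8$-optimal Markov response when $\nu\le\epsilon/\widetilde O(Hd)$.

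Start from any Markov product policy. In each round, compute such a response for every player, and estimate its gain to within $\epsilon/4$. If some estimate exceeds $\epsilon/2$, switch that one player. Otherwise stop.

Each switch raises the potential by at least $\epsilon/4$. The range of the potential is at most $mH$, so there are at most $4mH/\epsilon$ switches. At termination, every deviation gains at most $\epsilon/2+\epsilon/4+\epsilon/8<\epsilon$. A union bound over the calls and estimates completes the proof. ∎

## C Technical Tools

**Lemma 9.** In a product of $N$ finite probability spaces, sets $E$ and $F$ at Hamming distance at least $\Delta$ satisfy $\Pr[E]\Pr[F]\le e^{-\Delta^2/N}$.

*Proof.* Assume both sets are nonempty, and let $\mu$ be the expected distance to $E$. McDiarmid's inequality gives $\Pr[E]\le e^{-2\mu^2/N}$ and $\Pr[F]\le e^{-2(\Delta-\mu)_+^2/N}$. Finally, $\mu^2+(\Delta-\mu)_+^2\ge\Delta^2/2$. ∎

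**Lemma 10** (Baraniuk et al., 2008, Theorem 5.2, for random sign matrices). There is a universal constant $c$ with the following property. For all integers $S\ge2$, $j\ge1$ and $D\ge cj\log S$, there are $S$ unit vectors in $\mathbb R^D$ such that any $j$ or fewer have Gram matrix at least $I/2$.

**Lemma 11.** Let $u>0$ and $\lambda\ge1$. In each statement, the sums contain at most $K$ independent terms.

1. If $x_l\in\mathbb R^d$ and $\|x_l\|\le1$, then with probability at least $1-de^{-u}$,
$$\sum_lx_lx_l^\top\succeq\tfrac12\sum_l\mathbb E[x_lx_l^\top]-uI.$$
2. Suppose also that $\mathbb E[\xi_l\mid x_l]=0$ and $|\xi_l|\le H$. Let $\Sigma=\lambda I+\sum_lx_lx_l^\top$. Then with probability at least $1-e^{-u}$,
$$\Big\|\sum_lx_l\xi_l\Big\|_{\Sigma^{-1}}^2\le H^2\big(d\log(1+K)+2u\big).$$
3. If $Y_l\in[0,1]$, then $\sum_lY_l\le2\sum_l\mathbb EY_l+u$ with probability at least $1-e^{-u}$.

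*Proof.* For part 1, let $X_l=x_lx_l^\top$. Since $0\preceq X_l\preceq I$, we have $\log\mathbb Ee^{-X_l}\preceq-\frac12\mathbb EX_l$. For a fixed symmetric $M$ and a random symmetric $X$, Tropp (2012, Corollary 3.3) gives
$$\mathbb E\,\mathrm{tr}\exp(M+X)\le\mathrm{tr}\exp\big(M+\log\mathbb Ee^X\big).$$
Applying this once for each $l$ yields $\mathbb E\,\mathrm{tr}\exp\big(\frac12\sum_l\mathbb EX_l-\sum_lX_l\big)\le d$. Markov's inequality proves the claim.

Part 2 is Theorem 1 of Abbasi-Yadkori et al. (2011), combined with $\det(\Sigma/\lambda)\le(1+K)^d$.

Part 3 follows from $\mathbb Ee^{Y_l}\le e^{2\mathbb EY_l}$ and Markov's inequality. ∎
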